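# Differentially Private Linear Regression with Least Squares Efficiency: A Necessary and Sufficient Design Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied researchers report a regression as coefficients with standard errors, and a private analysis should deliver both. Lin, Slavković and Bhoomireddy (2025) proved a central limit theorem for linear regression under $\mu$-Gaussian differential privacy (GDP) with no model for the covariates. It holds in fixed dimension, and its limiting covariance includes losses from binning and from privacy noise. We determine when these losses can be avoided, in any dimension. For designs with $d$ covariates, range bound $B$ and maximal leverage at most $h$, let $\zeta=h/\mu^2+h^2\log(dB)/\mu^2$. We construct a $\mu$-GDP estimator and covariance estimator that reproduce least squares inference for any given contrast, up to $O(\sqrt\zeta\log^{3/2}(1/\zeta))$ standard errors. Conversely, if $B$ is bounded or $d\to\infty$, then $\zeta\to0$ is necessary for any $\mu$-GDP method to do so uniformly over these designs. For fixed $d$, $B$ and $\mu$, this is Huber's condition $h\to0$. Our mechanism is explicit, but we do not show that it runs in polynomial time.

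## 1 Introduction

Survey and administrative data often have rare categories and strongly correlated covariates. Ordinary least squares (OLS) handles such designs without modification: with Gaussian errors, its estimate is normal with covariance $\sigma^2(X^\top X)^{-1}$. Under differential privacy (DP), it is natural to ask for which designs this conclusion survives.

Lin, Slavković and Bhoomireddy (2025) gave one answer with BinAgg, which regresses noisy bin totals of the response on noisy bin totals of the covariates. Their Theorem 2 is a central limit theorem (CLT) with a consistent private covariance estimator. It takes the dimension as fixed, lets the number of bins grow, and assumes that a normalized noisy Gram matrix has a nonsingular limit. The limiting covariance contains the privacy noise and makes no use of variation within bins. No rate of convergence is given.

We obtain a CLT with the OLS covariance, an explicit rate and unrestricted dimension, under the same notion of privacy. Our method draws several samples from a posterior built on a bounded loss, after privately checking that this posterior is well concentrated. The mean of the samples is the estimate, and their spread gives the standard errors.

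**Main Contributions.** (1) We give a method that is $\mu$-GDP on all datasets, with no exceptional probability $\delta$; see Algorithm 2 and Theorem 1. (2) We prove that its estimates and standard errors match those of OLS whenever $\zeta\to0$, with a finite-sample bound; see Theorem 2. When $h\asymp d/n$, the condition reads
$$n\gg d/\mu^2+d\sqrt{\log(dB)}/\mu .$$
(3) We show that both terms of $\zeta$ are necessary; see Theorem 3 and Corollary 1. To our knowledge, no necessary and sufficient condition of this kind was known.

### 1.1 Related Work

In fixed dimension with independent, identically distributed records, efficient private estimation goes back to Smith (2011). Under GDP, Avella-Medina et al. (2023) and Chen, Cho and Awan (2026) obtain CLTs and confidence regions for M-estimators, under curvature assumptions on the loss. Sheffet (2017) and Chang et al. (2026) build regression intervals from privatized $d\times d$ matrices. An accurate private Gram matrix takes about $d^{3/2}$ records (Dwork et al., 2014), and we avoid releasing one. Liu et al. (2022), Anderson et al. (2025) and Chen, Ding, Majid and McKelvie (2026) study point estimation for random designs.

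The closest result for arbitrary fixed designs is the ISSP algorithm of Brown et al. (2024). It is $(\varepsilon,\delta)$-DP. If $h\lesssim\varepsilon^2/\log^2(1/\delta)$ and all residuals are at most $R$, it returns OLS plus Gaussian noise with covariance of order $hR^2\varepsilon^{-2}\log(1/\delta)(X^\top X)^{-1}$. ISSP runs in polynomial time and needs no range bound. Our method has the stronger privacy guarantee, returns standard errors, and covers more designs (Section 5).

Several ingredients are borrowed. Privacy through posterior sampling is due to Dimitrakakis et al. (2014) and Wang et al. (2015). Jewson et al. (2023) and Hu et al. (2024) use robust or contaminated likelihoods for this purpose, and Minami et al. (2016) and Gopi et al. (2022) exploit strong convexity. Our loss is a tempered outlier mixture in the style of Box and Tiao (1968). Our check is a propose-test-release step (Dwork and Lei, 2009), applied to a sampler as in Brown et al. (2021). Such steps usually introduce a $\delta$; Lin, Wang, Ma and Wang (2025) remove it by post-processing, whereas we use the boundedness of the loss. The packing arguments in our lower bounds are of the type used by Bun and Steinke (2016).

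## 2 Preliminaries

We collect the privacy facts that we need and describe a weighting step applied before sampling. Throughout, $C,c>0$ are absolute constants that may change from line to line, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is the other with one record added.

**Definition 1** (Gaussian DP; Dong et al., 2022). Distributions $P,Q$ are *$\mu$-close* if $P(E)\le\Phi(\Phi^{-1}(Q(E))+\mu)$ for all events $E$, and likewise with $P,Q$ exchanged. An algorithm is *$\mu$-GDP* if its output distributions on any two neighbors are $\mu$-close.

**Proposition 2.1** (Basic properties; Dong et al., 2022). Closeness is preserved by post-processing. Under adaptive composition, the parameters add in squares. Adding $\mathcal N(0,s^2I/\mu^2)$ to a statistic of $\ell_2$-sensitivity $s$ is $\mu$-GDP.

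By the definition, datasets that are $j$ additions or removals apart give $j\mu$-close outputs (group privacy). Also, if $P_\omega$ and $Q_\omega$ are $\mu$-close for every $\omega$, then so are their mixtures over $\omega$, because $t\mapsto\Phi(\Phi^{-1}(t)+\mu)$ is concave.

**Proposition 2.2** (Conversion). If the Rényi divergences $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ are at most $\alpha\nu^2/2$ for all $\alpha>1$, then $P$ and $Q$ are $C\nu$-close.

Chen, Pandey and Awan (2026) give the sharp conversion. The appendix has a short proof of this weaker form.

### 2.2 A Stable Weighting Algorithm

We use the leverage filter of Brown, Hopkins and Smith (2023), adding a cutoff that makes it stable on every dataset. For a set $I$ of records, let $G_I=\sum_{i\in I}x_ix_i^\top$. Call $I$ *$j$-regular* if $jx_ix_i^\top\preceq G_I$ for all $i\in I$. Unions of $j$-regular sets are $j$-regular. Hence a dataset $D$ has a largest one, $\mathcal C_j(D)$, which decreases with $j$. Given an integer $N\ge1$, put
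$$a(D)=\min\Big\{2N,\ \min_{0\le j\le 2N}\big(j+|D\setminus\mathcal C_{4N-j}(D)|\big)\Big\},\qquad \chi(D)=\min\{1,\,2-a(D)/N\}.$$
Let $o_i$ be the fraction of $j\in\{N+1,\dots,2N\}$ for which $i\notin\mathcal C_j(D)$. The weight of record $i$ is $w_i=1-\chi(D)o_i$. An absent record has weight zero.

**Proposition 2.3** (Stability). Let $D,D'$ be neighbors with weights $w,w'$.

(i) $|a(D)-a(D')|\le1$ and $\sum_i|w_i-w_i'|\le5$.

(ii) If $a(D),a(D')\le N/2-1$, then every record with $w_i+w'_i>0$ satisfies $x_ix_i^\top\preceq\frac2N\sum_lw_lx_lx_l^\top$, and the same holds with $w'$ in place of $w$.

If all leverages are at most $1/(4N)$, then $D$ is $4N$-regular, so $a(D)=0$ and all weights equal one.

## 3 Methodology

The method consists of two algorithms. The first estimates the error scale, and the second tests and samples a posterior.

### 3.1 Linear Model and Bounded-Loss Posterior

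The model is $y\sim\mathcal N(X\beta,\sigma^2I_n)$, where $X$ is a fixed $n\times d$ matrix. Let $B\ge3$ and $h,\mu\in(0,1]$ be public. The class $\mathcal P=\mathcal P(d,B,h)$ consists of all $(X,\beta,\sigma)$, with any $n$, such that
$$|x_{ij}|\le B,\quad|\beta_j|\le B,\quad B^{-1}\le\sigma\le B,\quad X^\top X\succeq B^{-2}I,\quad\max_ix_i^\top(X^\top X)^{-1}x_i\le h .$$
Write $\hat\beta$ for the OLS estimator, and define
$$L=\log(dB),\qquad\zeta=\frac{h}{\mu^2}+\frac{h^2L}{\mu^2}.$$
The tuning parameters are
$$p=\zeta^4,\quad\ell=\log(1/p),\quad m=\lceil C_1(1+hL)\rceil,\quad N=\lfloor1/(4h)\rfloor,\quad H=mN,$$
$$\varepsilon_0=10m\ell,\quad k=\Big\lfloor\frac N{2000\ell}\Big\rfloor,\quad T=\Big\lfloor\frac{c_1\mu^2N}{m\ell^2}\Big\rfloor,\quad\lambda=\frac{p^2}{dB^4},\quad K=\Big\lceil\frac{C_2}{\mu}\sqrt{\log(L/\zeta)}\Big\rceil .$$
The algorithms are defined for $\zeta\le\zeta_0$. The absolute constants are fixed in this order: $C_1$ and $C_2$ large, then $c_1$ small, then $\zeta_0$ small.

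Our loss, and the associated outlier probability, are
$$\rho(r)=-m\log\big(p+e^{-r^2/2m}\big),\qquad q(r)=\frac{p}{p+e^{-r^2/2m}} .$$
Differentiation gives $\rho'=(1-q)r$ and $1-\rho''=q\{1+(1-q)r^2/m\}$. Since $1-q\le\min\{1,e^{\ell-r^2/2m}\}$, we have $(1-q)r^2\le2m\ell$. Therefore
$$\sup\rho-\inf\rho\le2m\ell,\qquad|\rho'|\le\sqrt{2m\ell},\qquad0\le1-\rho''\le3\ell q. \tag{1}$$

Given a scale $s>0$, let $r_i=(y_i-x_i^\top\theta)/s$. With the weights of Section 2.2, the posterior $\pi_D$ has density proportional to $e^{-V_D}$, where
$$V_D(\theta)=\tfrac\lambda2\|\theta\|^2+\sum_iw_i\rho(r_i).$$
This function is not convex. To measure its loss of curvature, define
$$A_D=\lambda I+\sum_i\frac{w_ix_ix_i^\top}{s^2},\qquad\Psi_D(\theta)=\Big\|A_D^{-1/2}\sum_i\frac{w_iq(r_i)x_ix_i^\top}{s^2}A_D^{-1/2}\Big\|\in[0,1].$$
By (1),
$$\nabla^2V_D(\theta)\succeq\{1-3\ell\Psi_D(\theta)\}A_D. \tag{2}$$
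Let $b(D)$ be the least integer $j\ge0$ such that
$$\pi_D\Big(\Psi_D>\frac1{24\ell}+\frac{20j}N\Big)\le\exp\Big(\varepsilon_0j-\frac H{100}\Big).$$
Finally, set $\mathrm{score}(D)=\min\{k,\max(a(D),b(D))\}$.

### 3.2 DP Sampling Algorithms

Algorithm 1 combines subsample-and-aggregate (Nissim et al., 2007) with a histogram on the logarithmic scale (Karwa and Vadhan, 2018).

> **Algorithm 1: DP Scale Estimation**
>
> 1. Assign the records independently and uniformly to $K$ blocks.
> 2. In each block, compute the OLS residual standard deviation $\hat\sigma_j$, with degrees of freedom equal to block size minus rank. Skip the block if $\hat\sigma_j$ is undefined or zero.
> 3. Cover $[-\log B-1,\log B+1]$ by consecutive half-open bins of width $\omega=\ell\sqrt\zeta$. Count the values $\log\hat\sigma_j$ in each bin, and add independent $\mathcal N(0,8/\mu^2)$ noise to the counts.
>
> **Output:** $\tilde\sigma$, where $\log\tilde\sigma$ is the center of the bin with the largest noisy count.

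> **Algorithm 2: DP Linear Regression with Standard Errors**
>
> 1. Run Algorithm 1. Let $s$ be the least integer power of two with $s\ge3\tilde\sigma$.
> 2. If $\mathrm{score}(D)+\mathcal N(0,4/\mu^2)>k/2$, declare failure and return $(0,I)$.
> 3. Draw $\theta_1,\dots,\theta_T$ independently from $\pi_D$.
>
> **Output:** $\displaystyle\tilde\beta=\frac1T\sum_t\theta_t$ and $\displaystyle\widetilde\Sigma=\frac{\tilde\sigma^2}{s^2T}\sum_t(\theta_t-\tilde\beta)(\theta_t-\tilde\beta)^\top$.

**Privacy Model.** Privacy holds for arbitrary records in $\mathbb R^d\times\mathbb R$. The linear model and the bounds $B$ and $h$ are used only for accuracy. The sample size need not be public.

**Remark on the Covariance Estimator.** The rank of $\widetilde\Sigma$ may be far below $d$. It is accurate for each contrast chosen in advance, which is what a confidence interval (CI) requires. It need not be accurate in all directions simultaneously.

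## 4 Theoretical Results

We state the privacy guarantee first and then the results on inference. The appendix contains the proofs.

### 4.1 Privacy Guarantees

**Theorem 1** (Gaussian DP Guarantee). *Algorithm 2, including its call to Algorithm 1, is $\mu$-GDP.*

A small score implies that the privacy loss of each draw is sub-Gaussian with a small variance. For a large score, the draws are released only on a Gaussian tail event. Their privacy loss is always at most $T\varepsilon_0$, and GDP tolerates a loss of this size on an event that rare.

### 4.2 Statistical Inference

For a contrast $v\ne0$, write
$$\mathrm{se}(v)=\sigma\sqrt{v^\top(X^\top X)^{-1}v},\qquad\widetilde{\mathrm{se}}(v)=\sqrt{v^\top\widetilde\Sigma v}.$$
We measure agreement with OLS by two inequalities:
$$|v^\top(\tilde\beta-\hat\beta)|\le\Delta\,\mathrm{se}(v), \tag{3}$$
$$|\widetilde{\mathrm{se}}(v)/\mathrm{se}(v)-1|\le\Delta. \tag{4}$$

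**Theorem 2** (Asymptotic Normality with the OLS Covariance). *Let $\zeta\le\zeta_0$ and $\Delta=C\sqrt\zeta\log^{3/2}(1/\zeta)$. For every $(X,\beta,\sigma)\in\mathcal P$ and every $v\neq0$, the output of Algorithm 2 satisfies (3) and (4) with probability at least $1-C\zeta$. Moreover,*
$$\sup_t\Big|\mathbb P\big(v^\top(\tilde\beta-\beta)\le t\,\widetilde{\mathrm{se}}(v)\big)-\Phi(t)\Big|\le C\Delta .$$
*In particular, the CI $\tilde\beta_j\pm\Phi^{-1}(1-\alpha/2)\,\widetilde\Sigma_{jj}^{1/2}$ has coverage $1-\alpha+O(\Delta)$.*

The bound depends on the design only through $h$ and $\log(dB)$. The next theorem shows that this dependence is unavoidable.

**Theorem 3** (Lower Bounds). *There are absolute constants $c_0,c>0$ such that the following hold for every $\mu$-GDP algorithm that returns a vector $\tilde\beta$ and a matrix $\widetilde\Sigma\succeq0$.*

*(i) If (3) holds with probability at least $1-c_0$ for every model in $\mathcal P$ and every $v$, then $\Delta\ge\frac16\min\{1,\sqrt h/\mu\}$.*

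*(ii) If (4) holds with probability at least $1-c_0$ for every model in $\mathcal P$ and every $v$, then $\Delta+d^{-1/2}\ge c\min\{1,h\sqrt L/\mu\}$.*

*(iii) If $h^2L/\mu^2\ge8$, then for some model in $\mathcal P$ and some $v$, we have $|v^\top(\tilde\beta-\beta)|>c\sqrt{dB/h}\,\mathrm{se}(v)$ with probability at least $1/2$.*

By (i) and (ii), the value of $\Delta$ in Theorem 2 is optimal for (3) and (4), up to the factor $\log^{3/2}(1/\zeta)$, whenever $hL\le1$ or $d\ge C/\zeta$. Part (iii) shows that the second term of $\zeta$ also constrains point estimation.

**Corollary 1** (Necessary and Sufficient Condition). *Consider a sequence of parameters $(d,B,h,\mu)$ along which $B$ is bounded or $d\to\infty$. Then $\zeta\to0$ if and only if there are $\mu$-GDP algorithms returning $\tilde\beta$ and $\widetilde\Sigma\succeq0$ such that, uniformly over $\mathcal P$ and $v\ne0$,*
$$\frac{v^\top(\tilde\beta-\beta)}{\mathrm{se}(v)}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\widetilde{\mathrm{se}}(v)}{\mathrm{se}(v)}\xrightarrow{p}1 .$$

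## 5 Examples

The comparisons below are analytical. We report no numerical experiments.

**Fixed dimension.** Fix $d$, $B$ and $\mu$, as in the BinAgg theorem. The condition becomes $h\to0$, which Huber (1973) identified for the asymptotic normality of OLS with non-Gaussian errors. Leverages are at most $dB^2/\lambda_{\min}(X^\top X)$. It therefore suffices that $\lambda_{\min}(X^\top X)\to\infty$, however slowly, and no normalized Gram matrix has to converge.

**Growing dimension.** Let $h\asymp d/n$ and $d\to\infty$, with $B$ and $\mu$ fixed. Private inference with OLS efficiency is then possible over $\mathcal P$ exactly when $n/(d\sqrt{\log d})\to\infty$. The designs in our lower bounds have $n\asymp d/h$.

**Approximate DP.** Let $\varepsilon\le1$, $\delta=n^{-1.1}$ and $dB\le n^{O(1)}$. Taking $\mu=c\varepsilon/\sqrt{\log(1/\delta)}$ gives $(\varepsilon,\delta)$-DP, and $\zeta\to0$ reduces to $h\log n/\varepsilon^2\to0$. For ISSP, Gaussian errors give $R^2\asymp\sigma^2\log n$, so its noise is negligible only when $h\log^2n/\varepsilon^2\to0$.

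## 6 Discussion

One quantity, $\zeta$, determines whether least squares inference can be reproduced under GDP on all designs of a given leverage. The characterization leaves out only the case in which $B\to\infty$ along a subsequence with bounded $d$. There, Theorem 3(iii) locates the critical value of $h$, but we do not decide what happens when $h^2L/\mu^2$ is a small positive constant.

The method has practical limits. It requires integrating and sampling a $d$-dimensional density that is not log-concave, and we have not optimized the constants. Unlike BinAgg, it produces no synthetic records. It remains open whether the same condition can be attained in polynomial time, with unknown $h$, or with general non-Gaussian errors.

## References

- Anderson, Bakshi, Majid and Tiegel (2025). Sample-optimal private regression in polynomial time. *STOC*.
- Avella-Medina, Bradshaw and Loh (2023). Differentially private inference via noisy optimization. *Ann. Statist.*
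- Box and Tiao (1968). A Bayesian approach to some outlier problems. *Biometrika*.
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Brown, Gaboardi, Smith, Ullman and Zakynthinou (2021). Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*.
- Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo and Smith (2024). Insufficient statistics perturbation. *COLT*; arXiv:2404.15409.
- Brown, Hopkins and Smith (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*.
- Bun and Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- Carbery and Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Chang, Yang, Zha and Zhou (2026). Adapting to noise tails in private linear regression. arXiv:2603.07505.
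- Chen, Cho and Awan (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
- Chen, Ding, Majid and McKelvie (2026). Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
- Chen, Pandey and Awan (2026). Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218.
- Dimitrakakis, Nelson, Mitrokotsa and Rubinstein (2014). Robust and private Bayesian inference. *ALT*.
- Dong, Roth and Su (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*.
- Dwork and Lei (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, Talwar, Thakurta and Zhang (2014). Analyze Gauss. *STOC*.
- Gopi, Lee and Liu (2022). Private convex optimization via exponential mechanism. *COLT*.
- Hu, Aslett, Dai, Pollock and Roberts (2024). Privacy guarantees in posterior sampling under contamination. arXiv:2403.07772.
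- Huber (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*
- Jewson, Ghalebikesabi and Holmes (2023). Differentially private statistical inference through $\beta$-divergence one posterior sampling. arXiv:2307.05194.
- Karwa and Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Lin, Slavković and Bhoomireddy (2025). Differentially private linear regression and synthetic data generation with statistical guarantees. arXiv:2510.16974.
- Lin, Wang, Ma and Wang (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
- Liu, Kong and Oh (2022). Differential privacy and robust statistics in high dimensions. *COLT*.
- Minami, Arai, Sato and Nakagawa (2016). Differential privacy without sensitivity. *NeurIPS*.
- Nissim, Raskhodnikova and Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
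- Sheffet (2017). Differentially private ordinary least squares. *ICML*.
- Smith (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wang, Fienberg and Smola (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.

## Appendix

### A Standard Tools

Besides elementary scalar tail bounds, we use four published results.

**(T1) Prékopa–Leindler.** If nonnegative measurable functions on $\mathbb R^d$ satisfy $f(\frac{x+y}2)\ge\sqrt{f_1(x)f_2(y)}$ for all $x,y$, then $\int f\ge(\int f_1\int f_2)^{1/2}$.

**(T2) Brascamp and Lieb (1976).** If $Y$ has density $e^{-V}$ with $\nabla^2V\succeq\kappa I$, then $\operatorname{Var}f(Y)\le\mathbb E\|\nabla f(Y)\|^2/\kappa$. Applying this to exponential tilts of $Y$ gives $\mathbb Ee^{v^\top(Y-\mathbb EY)}\le e^{\|v\|^2/2\kappa}$.

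**(T3) Matrix Chernoff (Tropp, 2012).** Let $Y_j$ be independent $d\times d$ matrices with $0\preceq Y_j\preceq RI$ and $\sum_j\mathbb EY_j\preceq uI$. For $t>0$,
$$\mathbb E\exp\Big(t\Big\|\sum_jY_j\Big\|\Big)\le d\exp\{u(e^{tR}-1)/R\}.$$

**(T4) Carbery and Wright (2001).** If $f$ is a nonzero polynomial of degree at most two and $g$ is a standard Gaussian vector, then $\mathbb P(|f(g)|\le t)\le C(t/\|f(g)\|_{L^2})^{1/2}$.

### B Proofs

For small $\zeta_0$ we have $1/h\ge1/\zeta\ge\ell$ and $N\ge1/(5h)$. Hence $\ell$ and $H$ exceed any given absolute constant, and
$$H\ge C_1(\ell+L)/5,\qquad N/(4000\ell)\le k\le N/2-1,\qquad T\asymp1/(\zeta\ell^2). \tag{5}$$

**Proof of Proposition 2.2.** Let $g(t)=\sqrt{2\log(1/t)}$. Hölder's inequality gives $P(E)\le\{e^{\alpha\nu^2/2}Q(E)\}^{1-1/\alpha}$. If $g(Q(E))>\nu$, take $\alpha=g(Q(E))/\nu$ to get $g(P(E))\ge g(Q(E))-\nu$. This inequality is trivial otherwise.

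Apply it in both directions, to $E$ and to its complement. The function $u(t)=g(1-t)-g(t)$ then satisfies $|u(P(E))-u(Q(E))|\le2\nu$. The ratio $(\Phi^{-1})'/u'$ is continuous on $(0,1)$, and by Mills' ratio it tends to one at both ends. It is therefore bounded. ∎

**Proof of Proposition 2.3.** Let $D'=D\cup\{*\}$. Removing one record from a $j$-regular set $I$ leaves a Gram matrix at least $(1-1/j)G_I$. Therefore
$$\mathcal C_j(D)\subseteq\mathcal C_j(D')\setminus\{*\}\subseteq\mathcal C_{j-1}(D). \tag{6}$$

(i) The first inclusion gives $a(D')\le a(D)+1$. If $a(D')<2N$, increase its minimizing index by one and use the second inclusion to get $a(D)\le a(D')+1$. This is trivial if $a(D')=2N$.

If $a(D)=a(D')=2N$, all records present have weight one and we are done. Otherwise one dataset has fewer than $2N$ records outside its $\mathcal C_{2N+1}$. By (6), each dataset then has at most $2N$ records outside its $\mathcal C_{2N}$. Hence $\sum_{i\in D}o_i\le2N$, and
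$$\sum_{i\in D}|o_i-o_i'|\le\frac1N\sum_{j=N+1}^{2N}\big(|\mathcal C_{j-1}(D)|-|\mathcal C_j(D)|\big)\le2 .$$
Since $|\chi(D)-\chi(D')|\le1/N$, the records of $D$ contribute at most $4$ to $\sum|w_i-w_i'|$. The new record contributes at most $1$.

(ii) Here $\chi=1$ for both datasets. Both weight vectors are supported on $I=\mathcal C_{N+1}(D')$ and equal one on $I_0=\mathcal C_{2N}(D)$. We have $|I\setminus I_0|\le a(D)+1\le N/2$. Since $I$ is $N$-regular, $G_{I_0}\succeq G_I/2\succeq(N/2)x_ix_i^\top$ for all $i\in I$. ∎

**Proof of Theorem 1.** Couple the block assignments of two neighbors $D,D'$. Only one block differs, so the counts differ by at most $\sqrt2$ in norm. Thus Algorithm 1 is $\mu/2$-GDP. Fix its output. By composition, it suffices to show that the remaining steps give $\mu/\sqrt2$-close outputs.

Let $f=V_D-V_{D'}$. By (1) and Proposition 2.3(i), $\sup f-\inf f\le\varepsilon_0$. Hence
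$$e^{-\varepsilon_0}\le d\pi_{D'}/d\pi_D\le e^{\varepsilon_0}. \tag{7}$$

*Step 1: the score has sensitivity one.* By symmetry, it suffices to show $\mathrm{score}(D')\le\mathrm{score}(D)+1$ when $\mathrm{score}(D)<k$. In that case $a(D),a(D')\le k$, and Proposition 2.3 gives
$$\sum_i|w_i-w_i'|x_ix_i^\top/s^2\preceq(10/N)A_{D'}.$$
Using this twice, together with $q\le1$ and $\Psi_D\le1$,
$$\sum_iw_i'q(r_i)x_ix_i^\top/s^2\preceq\Psi_DA_D+\tfrac{10}NA_{D'}\preceq\big(\Psi_D+\tfrac{20}N\big)A_{D'} .$$
So $\Psi_{D'}\le\Psi_D+20/N$ pointwise. With (7), this gives $b(D')\le b(D)+1$. The same bound holds for $a$, and hence for the score.

*Step 2: both scores equal $k$.* The test passes with the same probability $\Phi(-\mu k/4)$ on both datasets. Treat failure as a separate symbol, and take an event that excludes it. Its two probabilities are at most $\Phi(-\mu k/4)$, and by (7) their logarithms differ by at most $T\varepsilon_0$. Since $(\log\Phi)'(t)\ge|t|$ for $t<0$, their images under $\Phi^{-1}$ differ by at most
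$$4T\varepsilon_0/(\mu k)\le160000\,c_1\mu\le\mu/2 .$$
Taking complements handles the events that include failure.

*Step 3: one score, say that of $D$, is below $k$.* Let $\mathcal K=\{\Psi_D\le1/(12\ell)\}$. Since $b(D)\le k$, we have $\pi_D(\mathcal K^c)\le e^{-H/200}\le1/4$.

The set $\mathcal K$ need not be convex. However, $q$ increases with $|r|$, so along any segment $q(r_i)$ is at most the sum of its values at the endpoints. On a segment with both endpoints in $\mathcal K$, we therefore have $\Psi_D\le1/(6\ell)$. By (2), $\nabla^2V_D\succeq A_D/2$ on that segment.

Put $\nu^2=\varepsilon_0^2/H=100m\ell^2/N$. By (1) and Proposition 2.3,
$$\|A_D^{-1/2}\nabla f\|\le5\sqrt{2m\ell}\sqrt{2/N}\le\nu .$$
Let $f_0$ be a median of $f$ under $\pi_D$. For $t>0$, put $E_1=\mathcal K\cap\{f\le f_0\}$ and $E_2=\mathcal K\cap\{f\ge f_0+t\}$. If $\theta\in E_1$ and $\theta'\in E_2$, then $\|A_D^{1/2}(\theta-\theta')\|\ge t/\nu$, and so
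$$V_D\Big(\frac{\theta+\theta'}2\Big)\le\frac{V_D(\theta)+V_D(\theta')}2-\frac{t^2}{16\nu^2}.$$
By (T1), $\pi_D(E_1)\pi_D(E_2)\le e^{-t^2/8\nu^2}$. Also $\pi_D(E_1)\ge1/4$.

The lower tail is handled in the same way. Deviations larger than $\varepsilon_0$ are impossible, and for $t\le\varepsilon_0$ we have $\pi_D(\mathcal K^c)\le e^{-t^2/200\nu^2}$. Thus, for all $t>0$,
$$\pi_D(|f-f_0|\ge t)\le10e^{-t^2/200\nu^2}.$$
It follows that $\psi(t)=\log\mathbb E_{\pi_D}e^{t(f-\mathbb Ef)}$ satisfies $0\le\psi(t)\le C\nu^2t^2$ for all real $t$. Now
$$D_\alpha(\pi_{D'}\|\pi_D)=\frac{\psi(\alpha)-\alpha\psi(1)}{\alpha-1},\qquad D_\alpha(\pi_D\|\pi_{D'})=\frac{\psi(1-\alpha)}{\alpha-1}+\psi(1).$$
Both are at most $C\alpha\nu^2$ for $\alpha\ge2$. Monotonicity in $\alpha$ extends this to all $\alpha>1$.

By Propositions 2.2 and 2.1, the $T$ draws are close with parameter $C\nu\sqrt T\le C\sqrt{c_1}\,\mu\le\mu/2$, where $C$ does not depend on $c_1$. By Step 1, the noisy scores are $\mu/2$-close. Composition gives $\mu/\sqrt2$. ∎

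The proof of Theorem 2 uses two lemmas. Fix a model in $\mathcal P$.

**Lemma 1.** *With probability at least $1-C\zeta$, we have $|\log(\tilde\sigma/\sigma)|\le2\omega$, and hence $s\in[2\sigma,8\sigma]$.*

*Proof.* We have $(h/\mu)^2\le\min\{\zeta^2,\zeta/L\}$ and $\log(L/\zeta)\le\zeta L+\ell/2$. Therefore $Kh\le C\zeta\sqrt\ell$. Leverages sum to $d$, so $n\ge d/h$ and $n/K\ge cd/(\zeta\sqrt\ell)$.

A given block has at least $n/(2K)$ records, except with probability $e^{-n/8K}$. It then has at least $n/(4K)$ residual degrees of freedom. By the chi-square tail bound,
$$\mathbb P\big(\text{block $j$ is skipped or }|\log(\hat\sigma_j/\sigma)|>\omega\big)\le e^{-n/8K}+2e^{-c\ell^{3/2}}\le\zeta .$$
By Markov's inequality, with probability at least $1-10\zeta$, at least $0.9K$ of the values $\log\hat\sigma_j$ lie within $\omega$ of $\log\sigma$. This interval meets at most three bins. One of them has count at least $0.3K$, while every bin that misses the interval has count at most $0.1K$.

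There are at most $CL/\sqrt\zeta$ bins. All noise terms are smaller than $0.1K$ in absolute value, except with probability $CL\zeta^{-1/2}e^{-\mu^2K^2/1600}\le\zeta$. The selected bin then meets the interval. ∎

Now fix a deterministic $s\in[2\sigma,8\sigma]$. All weights equal one. Put
$$A=A_D,\quad u_i=A^{-1/2}x_i/s,\quad J=\lambda A^{-1},\quad\xi=(y-X\beta)/s,\quad z=A^{1/2}(\theta-\beta),$$
and let $U$ have rows $u_i^\top$. The residual vector is $r=\xi-Uz$, and $\xi\sim\mathcal N(0,\gamma I)$ with $\gamma\le1/4$. The definitions of $\mathcal P$ and $\lambda$ give
$$U^\top U=I-J,\quad0\prec J\preceq pI,\quad\|u_i\|^2\le\frac1{4N},\quad u_i^\top J^{-1}u_i=\frac{\|x_i\|^2}{\lambda s^2}\le\Lambda:=\frac{d^2B^8}{p^2}. \tag{8}$$

We first study the posterior $\pi^\circ$ whose prior is centered at $\beta$. Its density in $z$ is $e^{-V^\circ(z)}/Z(\xi)$, where
$$V^\circ(z)=\tfrac12z^\top Jz+\sum_i\rho(r_i)$$
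and $Z(\xi)$ is the normalizing constant.

View each record as $m$ copies, any of which may be switched off. Draw $\xi$, then $z\sim\pi^\circ$, and then a set $S\subseteq[n]\times[m]$ that contains each $(i,j)$ independently with probability $q(r_i)$. Until further notice, $\mathbb P$ and $\mathbb E$ refer to this joint law. Define
$$M_S=\frac1m\sum_{(i,j)\in S}u_iu_i^\top,\qquad A_S=I-M_S\succeq J,\qquad\kappa_S=\lambda_{\min}(A_S).$$

**Lemma 2.** *(a) We can write $z=A_S^{-1/2}(g+Q_S\xi)$, where $Q_S$ is determined by $S$ and $\|Q_S\|\le1$. Given $S$, the vector $g\sim\mathcal N(0,I)$ is independent of $\xi$, and $\xi$ has an even density whose negative logarithm has Hessian at least $3I$.*

*(b) We have*
$$\mathbb Ee^{2\ell H\|M_S\|}\le e^{H/100},\qquad\mathbb E\,q(r_i)\le3p,\qquad\mathbb E\big[\kappa_S^{-1}1\{\kappa_S<1/2\}\big]\le p .$$

*Proof.* (a) Let $\Omega_S$ be the diagonal matrix whose $i$th entry is the fraction of copies of record $i$ that are not in $S$. Then $A_S=J+U^\top\Omega_SU$. The joint density of $(\xi,z,S)$ is proportional to
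$$e^{-\|\xi\|^2/2\gamma}\,Z(\xi)^{-1}\,p^{|S|}\exp\big\{-\tfrac12(z^\top Jz+r^\top\Omega_Sr)\big\}.$$
Complete the square:
$$z^\top Jz+r^\top\Omega_Sr=R_S(\xi)+\|A_S^{1/2}z-Q_S\xi\|^2,\qquad Q_S=A_S^{-1/2}U^\top\Omega_S .$$
Here $R_S$ is a quadratic form with $0\le R_S(\xi)\le\|\xi\|^2$. Since $\Omega_S^2\preceq\Omega_S$, we have $\|Q_S\|\le1$. This proves the claims about $g=A_S^{1/2}z-Q_S\xi$.

Next,
$$Z(\xi)=(2\pi)^{d/2}\sum_Sp^{|S|}(\det A_S)^{-1/2}e^{-R_S(\xi)/2}.$$
So $\log Z(\xi)+\|\xi\|^2/2$ is a log-sum-exp of convex functions, and it is convex and even. Given $S$, the negative log density of $\xi$ is $\|\xi\|^2/2\gamma+R_S(\xi)/2+\log Z(\xi)$ plus a constant. Its Hessian is at least $(1/\gamma-1)I\succeq3I$.

(b) *Step 1: comparison with independent switches.* We have $\mathbb P(S)\propto\eta(S)(\det A_S)^{-1/2}$, where
$$\eta(S)=p^{|S|}\int e^{-\|\xi\|^2/2\gamma-R_S(\xi)/2}Z(\xi)^{-1}d\xi .$$
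Let $S'$ be $S$ with one more pair $(i,j)$. The rank-one update formula for least squares gives
$$R_S(\xi)-R_{S'}(\xi)=\frac{(\xi_i-u_i^\top A_{S'}^{-1/2}Q_{S'}\xi)^2}{m+u_i^\top A_{S'}^{-1}u_i}=(v^\top\xi)^2$$
for some vector $v$. Since $R_S-R_{S'}\le\|\xi\|^2$, we have $\|v\|\le1$. Let $g_0$ be an independent standard normal variable. By (a) and (T2),
$$\frac{\eta(S')}{\eta(S)}=p\,\mathbb E[e^{(v^\top\xi)^2/2}\mid S]=p\,\mathbb E[e^{g_0v^\top\xi}\mid S]\le p\,\mathbb Ee^{g_0^2/6}=p\sqrt{3/2}.$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M_S$. Each is nondecreasing in $S$. Factor $(\det A_S)^{-1/2}=\Gamma_0(S)\Gamma(S)$, where
$$\Gamma_0=\prod_l\big(1-\min\{\lambda_l,\tfrac12\}\big)^{-1/2},\qquad\Gamma=\prod_l\max\big\{1,(2-2\lambda_l)^{-1/2}\big\}.$$
The logarithm of each factor of $\Gamma_0$ is $1$-Lipschitz in $\lambda_l$. Hence $\Gamma_0(S')/\Gamma_0(S)\le e^{\operatorname{tr}(M_{S'}-M_S)}\le e^{1/4H}$.

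The law $\mathbb P_0\propto\eta\Gamma_0$ therefore satisfies $\mathbb P_0(S')\le2p\,\mathbb P_0(S)$. Under $\mathbb P_0$, each pair belongs to $S$ with conditional probability at most $2p$, whatever the status of the other pairs. Revealing the pairs one at a time shows that $\mathbb P_0$ is stochastically dominated by the law $\mathbb P^*$ that includes pairs independently with probability $2p$.

The function $\Gamma$ is nondecreasing and at least one. So, for every nondecreasing $F\ge0$,
$$\mathbb EF(S)=\mathbb E_0[F\Gamma]/\mathbb E_0\Gamma\le\mathbb E^*[F\Gamma]. \tag{9}$$
Let $\nu_S$ be the number of eigenvalues of $M_S$ above $1/2$. Then $\Gamma\le\kappa_S^{-\nu_S}$. We will show that
$$\Xi:=\mathbb E^*\big[e^{2\ell H\|M_S\|}\kappa_S^{-2\nu_S}1\{\nu_S\ge1\}\big]\le e^{-H}. \tag{10}$$
Put $\tau_0=(100\,d\Lambda\ell H)^{-2}$. Then $\log(d/\tau_0)\le C(L+\ell)+2\log H$, where $C$ does not depend on $C_1$. By (5), choosing $C_1$ large ensures that $\log(d/\tau_0)\le H/1000$ and $e^{-H/25}\le p$.

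*Step 2: the part of $\Xi$ with $\kappa_S>\tau_0^2$.* For a symmetric matrix $Y$, let $Y^{[j]}$ be its $j$th additive compound, acting on $\bigwedge^j\mathbb R^d$. It is linear in $Y$, and its eigenvalues are the sums of $j$ eigenvalues of $Y$ with distinct indices.

The summands of $M_S$ have rank at most one and norm at most $1/(4H)$. Their compounds are thus positive semidefinite with the same norm bound. Also $\mathbb E^*M_S^{[j]}\preceq2pjI$. By (T3), in dimension $\binom dj\le d^j$,
$$\mathbb E^*e^{3\ell H(\lambda_1+\dots+\lambda_j)}\le\big(de^{8p^{1/4}H}\big)^j\le e^{jH/200}. \tag{11}$$
On $\{\nu_S=j\}$ we have $2\ell H\|M_S\|\le3\ell H(\lambda_1+\dots+\lambda_j)-j\ell H/2$. If also $\kappa_S>\tau_0^2$, then $\kappa_S^{-2j}\le e^{jH/100}$. This part of $\Xi$ is therefore at most
$$\sum_{j\ge1}\exp\big\{jH\big(\tfrac1{200}+\tfrac1{100}-\tfrac\ell2\big)\big\}\le e^{-H}/2 .$$

*Step 3: the part of $\Xi$ with $\kappa_S\le\tau_0^2$.* Let $\tau\le\tau_0$, and let $\Pi$ project onto the eigenspaces of $J$ with eigenvalue at most $\tau$. By (8), $\|\Pi u_i\|^2\le\tau\Lambda$.

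Suppose a unit vector $v$ has $v^\top A_Sv\le\tau^2$. Then $v^\top Jv\le\tau^2$, so $\|v-\Pi v\|^2\le\tau$. It follows that
$$\|M_S^{1/2}\Pi v\|\ge\sqrt{1-\tau^2}-\sqrt\tau\ge2^{-1/2}.$$
Applying (T3) with $R=\tau\Lambda$ and $t=1/R$ gives
$$\mathbb P^*(\kappa_S\le\tau^2)\le\mathbb P^*(\|\Pi M_S\Pi\|\ge1/2)\le de^{-1/(4\tau\Lambda)}\le de^{-25d\ell H/\sqrt\tau}.$$
On $\{\tau^2/4<\kappa_S\le\tau^2\}$, the integrand in (10) is at most $e^{2\ell H}(2/\tau)^{4d}$. Since $\log(2/\tau)\le2/\sqrt\tau$, this event contributes at most $e^{-14H/\sqrt\tau}$. Summing over $\tau=2^{-j}\tau_0$, $j\ge0$, gives at most $e^{-H}/2$. This proves (10).

*Step 4: conclusion.* Note that $\Gamma=1$ when $\nu_S=0$. By (9), (10) and (11) with $j=1$,
$$\mathbb Ee^{2\ell H\|M_S\|}\le e^{H/200}+\Xi,\qquad\mathbb E\,q(r_i)=\mathbb P((i,1)\in S)\le2p+\Xi,\qquad\mathbb E[\kappa_S^{-1}1\{\nu_S\ge1\}]\le\Xi .$$
Since $\Xi\le p$, these are the three claims. ∎

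**Proof of Theorem 2.** We keep $s$ fixed until the last step.

*Step 1: recentering the prior.* We have $\pi_D\propto W\pi^\circ$, where $W=e^{-b_0^\top z}$ and $b_0=\lambda A^{-1/2}\beta$. Moreover,
$$b_0^\top A_S^{-1}b_0\le b_0^\top J^{-1}b_0=\lambda\|\beta\|^2\le p^2 .$$
Lemma 2(a) and (T2) give $\mathbb EW^2\le e^{4p^2}$, and symmetry gives $\mathbb EW\ge1$. Thus $\mathbb E(W-1)^2\le5p^2$. Except with probability $5p$ over $\xi$, we have $\mathbb E_{\pi^\circ}(W-1)^2\le p$. On that event, the Cauchy–Schwarz inequality gives
$$\pi_D(E)\le3\sqrt{\pi^\circ(E)}\ \text{ for all }E,\qquad\mathrm{TV}(\pi_D,\pi^\circ)\le\sqrt p. \tag{12}$$

*Step 2: the test passes.* Since $\Psi_D=\|\mathbb E[M_S\mid\xi,z]\|$, Jensen's inequality and Lemma 2(b) give
$$\mathbb P\big(\Psi_D>1/(24\ell)\big)\le e^{H/100-H/12}=e^{-H/25}e^{-H/30}.$$
Except with probability $e^{-H/25}\le p$ over $\xi$, this event has $\pi^\circ$-probability at most $e^{-H/30}$. By (12), its $\pi_D$-probability is then at most $3e^{-H/60}\le e^{-H/100}$.

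Hence $b(D)=0$ and the score is zero, except with probability $6p$. With score zero, the test fails with probability $\Phi(-\mu k/4)$. This is at most $\zeta$, because $\mu k\ge c/(\zeta\ell)$.

*Step 3: expansion of one draw.* Let $\bar v=A^{-1/2}v/\|A^{-1/2}v\|$ and $\bar v_i=\bar v^\top u_i$ for $i\le n$, so that $\sum_i\bar v_i^2=1-\bar v^\top J\bar v\le1$. Using $\rho'(r)=r-q(r)r$ and $U^\top U=I-J$, we obtain the identity
$$\bar v^\top z=\bar v^\top U^\top\xi+G-F,\qquad G=\bar v^\top\nabla V^\circ(z),\qquad F=\sum_i\bar v_i\,q(r_i)r_i. \tag{13}$$

Consider $F$ first. Given $S$, the vector $r$ is a linear function of $(\xi,g)$ with operator norm at most $3\kappa_S^{-1/2}$. So $F$ is odd in $(\xi,g)$ and has conditional mean zero. Its derivative in $r_i$ is $\bar v_i\{1-\rho''(r_i)\}$. By Lemma 2(a), (T2) and (1),
$$\mathbb E[F^2\mid S]\le81\ell^2\kappa_S^{-1}\sum_i\bar v_i^2\,\mathbb E[q(r_i)\mid S].$$
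Splitting according to whether $\kappa_S\ge1/2$ and using Lemma 2(b), we get $\mathbb EF^2\le C\ell^2p$.

Now fix $\xi$ and consider $G$. Since $\nabla^2V^\circ\preceq I$, we have $V^\circ(z-t\bar v)\le V^\circ(z)-tG+t^2/2$. Exponentiating and integrating over $z$ gives
$$\mathbb E_{\pi^\circ}e^{tG}\le e^{t^2/2}\quad\text{for all real }t.$$
Integration by parts gives $\mathbb E_{\pi^\circ}G=0$ and
$$1-\mathbb E_{\pi^\circ}G^2=\sum_i\bar v_i^2\,\mathbb E_{\pi^\circ}\{1-\rho''(r_i)\}\ge0 .$$
The right side has mean at most $9\ell p$ over $\xi$. So it is at most $\zeta$, except with probability $\zeta$.

*Step 4: averaging the draws.* Take $T$ draws from $\pi^\circ$, independent given $\xi$. By (5), $T\ge\ell$ and $\sqrt{\ell/T}\le C\Delta_0$, where $\Delta_0=\sqrt{\zeta\ell^3}$. Apply the sub-Gaussian tail bound to the $G_t$, Bernstein's inequality to the $G_t^2$, and Markov's inequality with a union bound to the $F_t$. Except with probability $C\zeta+CT\ell^2p/\zeta^2\le C\zeta$,
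$$\Big|\frac1T\sum_tG_t\Big|\le C\Delta_0,\qquad\Big|\frac1T\sum_tG_t^2-1\Big|\le C\Delta_0,\qquad\max_t|F_t|\le\zeta .$$
By (13), the numbers $\bar v^\top z_t$ then have mean $\bar v^\top U^\top\xi+O(\Delta_0)$ and empirical standard deviation $1+O(\Delta_0)$. By (12), drawing from $\pi_D$ instead adds at most $5p+T\sqrt p\le C\zeta$ to the failure probability.

The OLS estimator satisfies $A^{1/2}(\hat\beta-\beta)=(I-J)^{-1}U^\top\xi$. Its component along $\bar v$ differs from $\bar v^\top U^\top\xi$ by a centered normal variable with standard deviation at most $p$. This difference is at most $\zeta$, except with probability $\zeta$. Finally, $v^\top(\theta_t-\beta)=\|A^{-1/2}v\|\,\bar v^\top z_t$, and (8) gives
$$\sqrt{1-p}\,(s/\sigma)\,\mathrm{se}(v)\le\|A^{-1/2}v\|\le(s/\sigma)\,\mathrm{se}(v).$$
So, for this fixed $s$, the following holds with probability at least $1-C\zeta$. The test passes, (3) holds with $\Delta=C\Delta_0$, and the numbers $v^\top\theta_t$ have empirical standard deviation $(s/\sigma)\,\mathrm{se}(v)\{1+O(\Delta_0)\}$.

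*Step 5: the random scale.* The interval $[2\sigma,8\sigma]$ contains at most three powers of two. A union bound over them, together with Lemma 1, extends Step 4 to the data-dependent $s$. Lemma 1 also gives $\tilde\sigma/\sigma=1+O(\Delta_0)$, which proves (4).

The variable $v^\top(\hat\beta-\beta)/\mathrm{se}(v)$ is exactly standard normal, and $\sup_t|\Phi(t\pm\Delta(1+|t|))-\Phi(t)|\le C\Delta$ for $\Delta\le1/2$. With (3) and (4), this gives the normal approximation. ∎

**Proof of Theorem 3.** Let $n_0=\lceil1/h\rceil\le2/h$ and $\sigma=1$. We use the bound $\Phi(-t)\ge ce^{-t^2}$ for $t\ge0$.

Let $X^*$ consist of $n_0$ copies of the all-ones vector $\mathbf 1$, followed by $n_0$ copies of each vector in an orthonormal basis of $\mathbf 1^\perp$. This design is allowed in $\mathcal P$. For $v=\mathbf 1$, the estimate $v^\top\hat\beta$ is the mean of the first $n_0$ responses, and $\mathrm{se}(v)=n_0^{-1/2}$.

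(i) Take $X^*$, $v=\mathbf 1$, $\beta=0$ and $j=\min\{1/\mu,\sqrt{n_0}\}\ge1$. Form $D'$ from $D$ by adding $1$ to each of the first $n_0$ responses independently with probability $j/n_0$. The likelihood ratio of the law of $D'$ to that of $D$ has second moment $\{1+(e-1)j^2/n_0^2\}^{n_0}\le e^2$. So (3) fails on $D'$ with probability at most $e\sqrt{c_0}$.

By the Paley–Zygmund and Markov inequalities, the number of changed responses lies in $[j/2,16j]$ with probability at least $1/16$. For such a pair $(D,D')$, the outputs are $32$-close, and the values of $v^\top\hat\beta$ differ by at least $j/(2n_0)$.

Suppose $\Delta<j/(4\sqrt{n_0})$. The two intervals defined by (3) are then disjoint, so the two conditional failure probabilities sum to at least $2\Phi(-16)$. This gives $c_0+e\sqrt{c_0}\ge\Phi(-16)/8$, which is false for small $c_0$. Hence $\Delta\ge j/(4\sqrt{n_0})\ge\frac16\min\{1,\sqrt h/\mu\}$.

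(ii) Put $\bar\Delta=\Delta+d^{-1/2}$. We may assume that $\bar\Delta$ is below any given absolute constant, and then $L\ge\log d$ is large.

Let $M=2\sqrt{\log(2d)}$. Let $g$ be a standard Gaussian vector conditioned on $\|g\|_\infty\le M$, an event of probability at least $1/2$. Let $X_g$ consist of $n_0$ copies of each standard basis vector and $n_0$ copies of $Bg/M$. Take $\beta=0$. This model is in $\mathcal P$, and
$$n_0(X_g^\top X_g)^{-1}=(I+B^2gg^\top/M^2)^{-1}.$$
Put $Q=n_0\widetilde\Sigma/d$. Applying (4) to $v=g$ shows that, with probability at least $1-c_0$,
$$g^\top Qg\le\tau:=4M^2/(dB^2)\le Ce^{-L/2}.$$

Next let $g'$ be an independent standard Gaussian vector. Then $n_0\,\mathrm{se}(g')^2$ lies between $\|g'\|^2-(g^\top g')^2/\|g\|^2$ and $\|g'\|^2$. It is thus $d+O(\sqrt d)$ with probability at least $0.99$. By (4), $|g'^\top Qg'-1|\le C\bar\Delta$ with probability at least $0.95$.

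Call a fixed matrix $Q\succeq0$ *flat* if this last inequality holds with probability at least $1/2$ over $g'$. By Markov's inequality, the output is flat with probability at least $0.9$. Hence the event
$$\mathcal E=\{Q\text{ is flat and }g^\top Qg\le\tau\}$$
has probability at least $1/2$.

A flat $Q$ has $\operatorname{tr}Q\ge1/4$. Since $g'^\top Qg'$ has variance $2\|Q\|_F^2$, (T4) gives $\|Q\|_F\le C'\bar\Delta$. Put $\lambda_*=8C'^2\bar\Delta^2$. The eigenvalues of $Q$ above $\lambda_*$ sum to at most $1/8$, so the others sum to at least $1/8$. By concavity of the logarithm, for $t>0$,
$$\mathbb P(g'^\top Qg'\le\tau)\le e^{t\tau}\det(I+2tQ)^{-1/2}\le\exp\Big\{t\tau-\frac{\log(1+2t\lambda_*)}{16\lambda_*}\Big\}.$$
With $t=1/(16\lambda_*\tau)$, this is at most $(8e\tau)^{1/(16\lambda_*)}\le e^{-cL/\bar\Delta^2}$.

Now delete the $n_0$ records with covariate $Bg/M$. The output becomes independent of $g$, so $\mathcal E$ has probability at most $2e^{-cL/\bar\Delta^2}$. By group privacy, it also has probability at least $\Phi(-n_0\mu)$. Therefore $cL/\bar\Delta^2\le C+4\mu^2/h^2$. Since $\bar\Delta$ is small, the constant $C$ is at most half of the left side. This gives $\bar\Delta\ge ch\sqrt L/\mu$.

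(iii) Take $X^*$, $v=\mathbf 1$ and $\beta=t\mathbf 1/d$ with $|t|\le dB$. Suppose that, for every such $t$, we have $|v^\top\tilde\beta-t|\le w/\sqrt{n_0}$ with probability at least $1/2$. Values of $t$ spaced $3w/\sqrt{n_0}$ apart give at least $2dB\sqrt{n_0}/(3w)$ disjoint events.

After the first $n_0$ records are deleted, the law of the data does not depend on $t$. Under that law, group privacy gives each event probability at least
$$\Phi(-n_0\mu)\ge ce^{-4\mu^2/h^2}\ge c(dB)^{-1/2}.$$
These probabilities sum to at most one, so $w\ge c\sqrt{dB/h}$. ∎

**Proof of Corollary 1.** If $\zeta\to0$, both limits follow from Theorem 2.

Conversely, suppose both limits hold. Take $X^*$, $\sigma=1$ and $v=\mathbf 1$, and put $Z=\sqrt{n_0}\,v^\top\hat\beta$ and $\tilde Z=\sqrt{n_0}\,v^\top\tilde\beta$. The likelihood ratio of $\beta=\mathbf 1/(d\sqrt{n_0})$ to $\beta=0$ is $e^{Z-1/2}$. Under each of these two parameters, $Z$ and $\tilde Z$ have the same limiting law. Hence, for every $t$,
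$$\mathbb E_{\beta=0}\big[(1\{Z>t\}-1\{\tilde Z>t\})(e^{Z-1/2}-e^{t-1/2})\big]\to0 .$$
As in the Neyman–Pearson lemma, the integrand is nonnegative. Since $Z$ is standard normal, the two indicators agree with probability tending to one. This holds for every $t$, so $\tilde Z-Z\to0$ in probability under $\beta=0$.

The proof of Theorem 3(i) uses only this model and this contrast. It therefore gives $h/\mu^2\to0$. Along a subsequence with $d\to\infty$, Theorem 3(ii) gives $h^2L/\mu^2\to0$. Along a subsequence with $d$ and $B$ bounded, $h^2L/\mu^2\le Lh/\mu^2\to0$. Every subsequence has a further subsequence of one of these two kinds, so $\zeta\to0$. ∎
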